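# THE PRICE OF CHOOSING THE ORDER OF A SMOOTHING SPLINE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kneip (1994) suggested that Mallows' $C_L$ should choose the order of a smoothing spline along with its smoothing parameter, and he bounded the cost of comparing $m$ orders by a power of $\log m$. We show that a logarithmic cost is unavoidable for the splines themselves. For every design of distinct points and i.i.d. errors of variance $\sigma^2$, the risk of any estimator exceeds the expected loss of the best spline fit in hindsight by $(2-o(1))\sigma^2\log m$ at some mean vector. For normal errors and suitably constructed, very uneven designs, the same holds relative to the spline of smallest risk. On other designs of this kind, every rule that selects one spline loses a multiple of $\sigma(\log m)^{1/2}$ in root risk. For normal errors with known variance we give upper bounds of matching order, in the first case when all $n$ orders are admitted. In particular, the best exponent of $\log m$ in Kneip's inequality is then $1/2$. All results also hold for Speckman's minimax splines.

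## 1. Introduction

Suppose that we observe

$$Y_i=\mu_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\mu_i=f(x_i)$ for distinct real design points $x_i$, and the errors are i.i.d. with mean zero and known variance $\sigma^2\in(0,\infty)$. No bound is imposed on $f$, so $\mu$ ranges over $\mathbb R^n$. For a matrix $S$ write

$$L(S)=\|\mu-SY\|^2,\qquad r(S)=EL(S)=\|(I-S)\mu\|^2+\sigma^2\operatorname{tr}(S^TS).$$

We do not divide by $n$. Given a compact family $\mathbf S$, let $\widehat S_\mu$ minimize $L$, let $S_\mu$ minimize $r$, and let $\widehat S$ minimize Mallows' criterion $\|Y-SY\|^2+2\sigma^2\operatorname{tr}S$. There are two natural benchmarks,

$$\Lambda_\mu:=EL(\widehat S_\mu)\ \le\ R_\mu:=r(S_\mu).$$

An *ordered linear smoother* is a closed, totally ordered family of commuting symmetric matrices between $0$ and $I$. For a union of $m$ such families and sub-Gaussian errors, Kneip [(1994), relation (1.5)] proved that

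$$\big(EL(\widehat S)\big)^{1/2}-\Lambda_\mu^{1/2}\le d\,(1+\log m)^2,\tag{1.2}$$

with $d$ depending only on the error distribution. His application was the union of the smoothing splines, or of the minimax splines, of all orders $2,4,\dots,2n$. This paper asks whether that application needs a logarithm at all.

The strongest later result known to us is due to Bellec and Yang (2020). For normal errors they show that a convex combination of the smoothers has risk at most $R_\mu+C\sigma^2(1+\log m)$. Tuning a spline of fixed order therefore costs only $O(\sigma^2)$ relative to $R_\mu$. Künzel, Pollard and Yang (2014) revisit Kneip's argument for normal errors. Bellec and Zhang (2021) and Cauchois, Ali and Duchi (2021) study $C_L$ on finite families. Serra and Krivobokova (2017) select the order of a spline by empirical Bayes.

Lower bounds that grow with $m$ are known when the candidates may be designed freely: see Bellec (2018) for arbitrary estimators and Juditsky, Rigollet and Tsybakov (2008) for selection rules. They do not answer our question. All spline smoothers are determined by the same $n$ points, and all of them suppress rough components, so one might expect neighboring orders to be nearly interchangeable. We know of no earlier lower bound for this family that grows with $m$.

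Section 2 defines the smoothers. Section 3 shows that, on every design, every estimator exceeds $\Lambda_\mu$ by about $2\sigma^2\log m$ for some $\mu$. Section 4 assumes normal errors. It constructs designs on which the same is true of $R_\mu$, and designs on which no selection rule can bring the right side of (1.2) below order $(\log m)^{1/2}$. These three lower bounds are the main results. Section 5 supplies upper bounds by standard methods and describes what remains open. Proofs are in the Appendix.

## 2. Spline smoothers of different orders

For a design $X=\{x_1,\dots,x_n\}$ and $k\ge1$, define the positive semidefinite matrix $A_k=A_k(X)$ by

$$y^TA_ky=\min\Big\{\int_{\mathbb R}(f^{(k)})^2:\ f(x_i)=y_i,\ i=1,\dots,n\Big\},$$

where $f^{(k-1)}$ is locally absolutely continuous. We call the integral the *energy* of $f$. On either side of the design a minimizer is a polynomial of degree less than $k$, so it suffices to integrate over any interval containing $X$.

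The kernel of $A_k$ is the space $\Pi_k$ of polynomials of degree less than $k$, evaluated on $X$. Its dimension is $\min(k,n)$. Moreover,

$$A_k(cX+c')=c^{1-2k}A_k(X),\qquad c>0.\tag{2.1}$$

Put $S_{k,h}=\varphi(hA_k)$ for $0\le h<\infty$, and let $S_{k,\infty}$ be the projection onto $\Pi_k$. We consider two functions $\varphi$.

EXAMPLE 1 (Smoothing splines of order $2k$). Here $\varphi(s)=1/(1+s)$.

EXAMPLE 2 (Minimax splines of order $2k$). Here $\varphi(s)=(1-\sqrt s)_+$; see Speckman (1985).

Every statement below applies to either example. The families of interest are

$$\mathbf S_k=\{S_{k,h}:0\le h\le\infty\},\qquad \mathbf S=\mathbf S_1\cup\dots\cup\mathbf S_m,\qquad m\le n.$$

By (2.1) they do not change when the design is rescaled to lie in $[0,1]$. Each $\mathbf S_k$ is an ordered linear smoother. For $h\le h'$ and all $y$,

$$\|S_{k,h'}y\|\le\|S_{k,h}y\|,\qquad \|(I-S_{k,h})y\|\le\|(I-S_{k,h'})y\|.\tag{2.2}$$

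Since $S_{k,h}$ is the identity on $\Pi_k$ and $S_{k,0}=I$,

$$r(S)\ge k\sigma^2\quad(S\in\mathbf S_k),\qquad \sigma^2\le R_\mu\le n\sigma^2.\tag{2.3}$$

We write $P_E$ for the orthogonal projection onto $E$. For matrices, $\|\cdot\|$ is the operator norm.

## 3. A lower bound for every design

The first result needs neither normal errors nor a special design. It covers equidistant points.

**THEOREM 1.** *There are absolute constants $C,m_0$ such that, for $m_0\le m\le n$, every design, every error distribution in (1.1) and every estimator $\tilde\mu$,*

$$\sup_{\mu\in\mathbb R^n}\big(E\|\mu-\tilde\mu\|^2-\Lambda_\mu\big)\ge\sigma^2(2\log m-C\log\log m).$$

For small $h$, a smoothing spline moves $Y$ in the direction $-A_kY$. The kernels $\Pi_k$ are nested, so adding a polynomial to $\mu$ alters this direction for low orders and leaves it unchanged for high orders. This allows about $m/(\log m)^3$ of the directions to be chosen independently of one another. The best fit in hindsight removes the noise along the most favorable one. An estimator cannot tell which direction that is.

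## 4. Unfavorable designs

We now compare with the larger benchmark $R_\mu$, which has no access to the noise. Lower bounds relative to $R_\mu$ also hold relative to $\Lambda_\mu$. The two propositions in this section are deterministic, and $n$ is fixed along their sequences of designs.

4.1. *Arbitrary estimators.* Choosing an order can be as difficult as choosing one of many orthogonal regressors.

**PROPOSITION 1.** *Let $J\ge2$ and $n\ge3J$, and let $n-2J$ distinct points of $[0,1]$ be given. There are orthonormal vectors $u_2,\dots,u_{J+1}$ and a sequence of designs, each obtained by adding $2J$ points, along which*

$$S_{k,h_k}\to I-\sum_{i\ne k}u_iu_i^T,\qquad k=2,\dots,J+1,$$

*for suitable $h_k$ depending on the design.*

**THEOREM 2.** *Assume normal errors. For all $m\le n$ there is a design such that every estimator $\tilde\mu$ satisfies*

$$\sup_{\mu\in\mathbb R^n}\big(E\|\mu-\tilde\mu\|^2-R_\mu\big)\ge(2-o(1))\,\sigma^2\log m.$$

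*The term $o(1)$ depends only on $m$ and tends to zero as $m\to\infty$.*

Thus the bounded cost found by Bellec and Yang for the smoothing parameter does not extend to the order.

4.2. *Selection rules.* A selection rule is a measurable choice $\widetilde S=S_{\tilde k(Y),\tilde h(Y)}\in\mathbf S$. Theorem 2 does not show that (1.2) needs a logarithm, because an excess of $\log m$ is negligible on the root scale when $R_\mu$ is large. A different construction is required.

**PROPOSITION 2.** *Let $1\le J\le N$, $D=J(J+3)/2$ and $n>4N+D$. There are orthogonal subspaces $U,V$ of dimensions $N$ and $n-N-D-1$, orthonormal vectors $u_0,\dots,u_J$ orthogonal to both, and a sequence of designs with numbers $\delta\to0$, such that:*

(i) *For each $k\le J$ and suitable $h_k$, $S_{k,h_k}\to I-P_U-u_ku_k^T$.*

(ii) *For each $k\le n$, every $S\in\mathbf S_k$ satisfies at least one of the following:*

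- (a) $\|(I-S)(P_U+P_V)\|\le\delta$;
- (b) $k\le J$, $\|(I-S)P_V\|\le\delta$ *and* $\|Su_k\|\le\delta$;
- (c) $\|Su_0\|\le\delta$.

Each of the first $J$ orders can remove the noise in the large space $U$, but only by giving up a direction $u_k$ of its own. A strong signal along $u_0$ makes the remaining orders useless. A rule must then decide which of $J$ large signals to sacrifice.

**THEOREM 3.** *Assume normal errors. There is an absolute constant $m_0$ such that, for $m_0\le m\le n$, there is a design on which every selection rule satisfies*

$$\sup_{\mu\in\mathbb R^n}\Big(\big(EL(\widetilde S)\big)^{1/2}-R_\mu^{1/2}\Big)\ge\frac{\sigma}{5}(\log m)^{1/2}.$$

## 5. Conclusions

5.1. *Upper bounds.* For a probability measure $\pi$ on $\mathbf S$ put $v_\pi=\int SY\,d\pi(S)$. Let $\widehat\mu_Q=v_\pi$, where $\pi$ minimizes

$$\tfrac12\|Y-v_\pi\|^2+\int\big(\tfrac12\|Y-SY\|^2+2\sigma^2\operatorname{tr}S\big)\,d\pi(S).\tag{5.1}$$

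Compactness and strict convexity in $v_\pi$ show that $\widehat\mu_Q$ is unique and continuous in $Y$. This is the $Q$-aggregation procedure of Dai, Rigollet and Zhang (2012) and Bellec (2018).

**THEOREM 4.** *Assume normal errors, and put $\ell=1+\log\min(m,R_\mu/\sigma^2)$. There is an absolute constant $C$ such that, for every design, $m\le n$ and $\mu$:*

(i) *Both $E|L(\widehat S)-R_\mu|$ and $E|L(\widehat S_\mu)-R_\mu|$ are at most $C(\sigma\sqrt{R_\mu\ell}+\sigma^2\ell)$, and*

$$\big(EL(\widehat S)\big)^{1/2}-\Lambda_\mu^{1/2}\le C\sigma\sqrt\ell.$$

*With $\ell=1+\log m$, this holds for any union of $m$ ordered linear smoothers.*

(ii) $E\|\mu-\widehat\mu_Q\|^2-\Lambda_\mu\le C\sigma^2\big(1+\log(R_\mu/\sigma^2)\big)\le C\sigma^2(1+\log n)$.

By (i), $EL(\widehat S)/\Lambda_\mu\to1$ whenever $R_\mu/\sigma^2\to\infty$, however many orders are compared. This is the condition of Li (1986) for a single order.

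5.2. *The exact rates.* Assume normal errors and $m_0\le m\le n$, and let $\asymp$ denote equality up to absolute factors. Theorems 3 and 4(i) give

$$\sup_X\ \inf_{\widetilde S}\ \sup_\mu\Big(\big(EL(\widetilde S)\big)^{1/2}-\Lambda_\mu^{1/2}\Big)\asymp\sigma(\log m)^{1/2}.$$

The exponent $2$ in (1.2) can therefore be lowered to $1/2$. It cannot be lowered further, even if attention is restricted to splines and $C_L$ is replaced by another selection rule.

Theorem 4.1 of Bellec and Yang (2020) states that $Q$-aggregation over a finite subset of $m$ ordered families exceeds the smallest risk in that subset by at most $C\sigma^2(1+\log m)$. Take grids in $h$, starting at $0$, on which $\operatorname{tr}S_{k,h}^2$ changes by at most one per step. By (2.2), rounding $h$ down costs at most $\sigma^2$. Together with Theorem 2 this yields

$$\sup_X\ \inf_{\tilde\mu}\ \sup_\mu\big(E\|\mu-\tilde\mu\|^2-R_\mu\big)\asymp\sigma^2\log m.$$

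Finally, for Kneip's choice $m=n$, Theorems 1 and 4(ii) show that on *every* design

$$\inf_{\tilde\mu}\ \sup_\mu\big(E\|\mu-\tilde\mu\|^2-\Lambda_\mu\big)\asymp\sigma^2\log n.$$

5.3. *Limitations.* Like (1.2), the lower bounds concern the worst case over $\mathbb R^n$. The means used for Theorem 1 are very large, and no lower bound is claimed for a fixed smooth $f$ as $n\to\infty$. The designs of Section 4 are obtained by limits, with no control of the ratio of the largest to the smallest spacing. We do not know whether Theorems 2 and 3 hold for equidistant points.

## APPENDIX

We rescale so that $\sigma=1$. The constants $c,C$ may change from line to line.

**PROOF OF THEOREM 1.** Put $B_k=A_k$ and $s=h$ in Example 1, and $B_k=A_k^{1/2}$ and $s=h^{1/2}$ in Example 2. Then $\ker B_k=\Pi_k$ and

$$I-S_{k,h}=(I+o(1))\,sB_k\qquad(s\to0),\tag{A.1}$$

where $o(1)$ is a deterministic matrix.

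Let $D=\lceil(\log m)^3\rceil$, $J=\lfloor(m-1)/D\rfloor$ and $k_j=1+(j-1)D$. Since $k_{J+1}\le m\le n$, each space $E_j=B_{k_j}\Pi_{k_{j+1}}$, $j\le J$, has dimension $D$. Fix unit vectors $w_j\in E_j$, and choose $p_j\in\Pi_{k_{j+1}}$ with $B_{k_j}p_j=w_j$. Set

$$\mu_t=\sum_{i=1}^Jt^{J+1-i}p_i.$$

We have $B_{k_j}p_i=0$ for $i<j$. Hence $t^{-(J+1-j)}B_{k_j}(\mu_t+y)\to w_j$ as $t\to\infty$, for every fixed $y$.

Let $\mu=\mu_t+\theta$, and fix $\theta$, $\epsilon$ and $a\ge0$. With $s=at^{-(J+1-j)}$, relation (A.1) gives $S_{k_j,h}Y-\mu\to\epsilon-aw_j$. Optimizing over $a$ and $j$,

$$\limsup_{t\to\infty}L(\widehat S_\mu)\le\|\epsilon\|^2-\big(\max_jw_j^T\epsilon\big)_+^2.\tag{A.2}$$

Also $L(\widehat S_\mu)\le L(I)=\|\epsilon\|^2$ for all $t$.

As in Girshick and Savage (1951), let $\theta$ be uniform on $[-T,T]^n$. The Bayes risk does not depend on $t$. Given $Y-\mu_t=y$, the posterior law of $\epsilon_i$ is the error law conditioned on $[y_i-T,y_i+T]$. As $T\to\infty$, this interval contains $[-\sqrt T,\sqrt T]$ with probability tending to one. The posterior variance thus tends to $1$ in probability, and the lower limit of the Bayes risk is at least $n$.

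Average over the prior, apply the reverse Fatou lemma to (A.2), and then let $T\to\infty$. This gives

$$\sup_\mu\big(E\|\mu-\tilde\mu\|^2-\Lambda_\mu\big)\ge E\big(\max_jw_j^T\epsilon\big)_+^2\tag{A.3}$$

for every choice of the $w_j$.

Now average (A.3) over independent $w_j$, uniform on the unit spheres of the $E_j$. We may write $w_j^T\epsilon=\|P_{E_j}\epsilon\|\zeta_j$. Given $\epsilon$, the $\zeta_j$ are i.i.d. and distributed as one coordinate of a uniform point on the unit sphere of $\mathbb R^D$. They are therefore independent of $\epsilon$. Use the index that maximizes $\zeta_j$, and recall that $E\|P_{E_j}\epsilon\|^2=D$ for each $j$. The averaged right side of (A.3) is then at least $D\,E(\max_j\zeta_j)_+^2$.

Let $\chi_j^2$ be independent chi-squared variables with $D$ degrees of freedom, independent of the $\zeta_j$. The products $\chi_j\zeta_j$ are independent standard normal variables. Hence

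$$E\big(\max_j\zeta_j\big)_+^2\cdot E\max_j\chi_j^2\ \ge\ E\big(\max_j\chi_j\zeta_j\big)_+^2\ \ge\ 2\log J-C\log\log J.$$

Finally, $E\max_j\chi_j^2\le D+2\sqrt{D\log J}+2\log J\le D(1+C/\log m)$, and $\log J\ge\log m-C\log\log m$. ∎

The constructions require three lemmas. In these lemmas and in the proofs of the propositions, constants may depend on $n$ and $k$. Fix a smooth function $\chi$ that equals $1$ on $[-\frac12,\frac12]$ and has support in $(-1,1)$.

**LEMMA 1.** *Let $M$ run through a sequence of positive semidefinite matrices. If $y^TMy\to0$, then $\varphi(M)y\to y$. If this holds on a basis of a subspace $E$, and $y^TMy\to\infty$ uniformly on the unit sphere of $E^\perp$, then $\varphi(M)\to P_E$.*

PROOF. Splitting the spectrum at $s>0$ gives

$$\|y-\varphi(M)y\|^2\le(1-\varphi(s))^2\|y\|^2+y^TMy/s,$$

which proves the first claim. For the second, the minimax principle shows that $\dim E^\perp$ eigenvalues tend to infinity. Thus $\operatorname{tr}\varphi(M)\le\dim E+o(1)$. The trace over $E$ tends to $\dim E$, so $\|\varphi(M)y\|^2\le y^T\varphi(M)y\to0$ for $y\in E^\perp$. ∎

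**LEMMA 2.** *Start from distinct points $z_i$, and replace some of them by pairs $z_i\pm g_i$, with all $g_i>0$ sufficiently small. Let $u_i$ have entries $\pm2^{-1/2}$ on the $i$th pair and zeros elsewhere, and let $U$ be the span of the $u_i$.*

(a) *For $y\perp U$ and $k\ge1$, $y^TA_ky\le C\|y\|^2$, where $C$ depends on the $z_i$ but not on the $g_i$.*

(b) *If all points outside the $i$th pair are at distance at least $l\ge2g_i$ from $z_i$, then $u_i^TA_ku_i\le C_kg_i^{-2}l^{3-2k}$.*

(c) *Let $k\ge2$. If an interval of length $l$ contains the $i$th pair and at least $k-1$ further pairs or single points, then*

$$y^TA_ky\ge\tfrac12(u_i^Ty)^2g_i^{-2}l^{3-2k}\qquad(y\in U).$$

(d) *For $k=1$, $y^TA_1y\ge\sum_i(u_i^Ty)^2/g_i$ and $\|A_1\|=O(1/\min_ig_i)$.*

PROOF. For (a), interpolate by a combination of fixed bump functions that are constant near the $z_i$. For (b), use $f(x)=(x-z_i)\chi((x-z_i)/l)/(\sqrt2g_i)$.

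For (c), an interpolant $f$ of $y\in U$ vanishes at each single point and somewhere within each pair. It has at least $k$ zeros in the interval, so each of $f',\dots,f^{(k-1)}$ has a zero there. Repeated integration gives $|f'|\le l^{k-3/2}\|f^{(k)}\|_{L_2}$ on the interval. By the mean value theorem, $|f'|$ takes the value $|u_i^Ty|/(\sqrt2g_i)$ there.

Part (d) follows from $y^TA_1y=\sum_j(y_{j+1}-y_j)^2/(x_{j+1}-x_j)$ for increasing $x_j$. ∎

**LEMMA 3.** *Let $X_1,\dots,X_q$ be fixed configurations, and let $X=\bigcup_\nu(X_\nu+\nu T)$ have $n$ points. As $T\to\infty$:*

(a) $A_k(X)\to\bigoplus_\nu A_k(X_\nu)$.

(b) *Suppose that $X_q$ has $M\ge2$ points and all other configurations have fewer. Let $w$ be the unit vector supported on $X_q$ with entries proportional to $1/\prod_{x'\in X_q\setminus\{x\}}(x-x')$. Then $A_k(X)/\|A_k(X)\|\to ww^T$ for $M\le k<n$.*

PROOF. Restricting the energy to the convex hulls of the configurations gives the lower bound in (a). For the upper bound, multiply the optimal interpolant on $X_\nu+\nu T$ by $\chi(3(x-\nu T)/T)$ and sum over $\nu$. Cutting off a polynomial of degree $d<k$ in this way adds energy

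$$O(T^{2d-2k+1}),\tag{A.4}$$

which tends to zero.

For (b), note that $w^Ty$ is a multiple of the highest divided difference of $y$ on $X_q$. If $y\perp w$, then $y$ is interpolated on each configuration by a polynomial of degree at most $M-2$. By (A.4), $y^TA_ky=O(T^{2M-2k-3})$.

Now let $f$ interpolate $w$. Form its divided difference $\Delta$ on the $M$ points of $X_q+qT$ and $k+1-M$ other design points. Let $\omega$ be the monic polynomial whose zeros are those other points. Up to a fixed nonzero factor, $\Delta=\sum_xw_x^2/\omega(x)$. On $X_q+qT$ the polynomial $\omega$ is positive and $O(T^{k+1-M})$, so $|\Delta|\ge cT^{M-k-1}$.

Let $l\ge T/2$ be the range of these $k+1$ points. The recursion and the mean value theorem for divided differences give, for some $\xi,\xi'$ in their convex hull,

$$|\Delta|=\frac{|f^{(k-1)}(\xi)-f^{(k-1)}(\xi')|}{(k-1)!\,l}\le l^{-1/2}\|f^{(k)}\|_{L_2}.$$

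Thus $w^TA_kw\ge cT^{2M-2k-1}$. This dominates the form on $w^\perp$, and (b) follows because $A_k$ is positive semidefinite. ∎

**PROOF OF PROPOSITION 1.** For $t\ge4$, add the pairs $z_i\pm g_i$, where

$$z_i=t^i,\qquad g_i=g\,t^{(3i-i^2)/2},\qquad i=2,\dots,J+1.$$

Define $u_i$ and $U$ as in Lemma 2. For $2\le k\le J+1$ put $h_k=g^2t^{k^2-1/2}$. Then

$$h_k\,g_i^{-2}z_i^{3-2k}=t^{(i-k)^2-1/2}.$$

Let $t\to\infty$. By Lemma 2(a), we can take $g=g(t)$ so small that $h_ky^TA_ky\to0$ for $y\perp U$. Lemma 2(b) with $l=z_k/2$ gives $h_ku_k^TA_ku_k=O(t^{-1/2})$.

The interval $[0,2z_i]$ contains the $i$th pair and $n-2J\ge k-1$ single points. For $y$ in the span of $\{u_i:i\ne k\}$, Lemma 2(c) therefore gives

$$h_ky^TA_ky\ge ct^{1/2}\max_i(u_i^Ty)^2\ge ct^{1/2}\|y\|^2/J.$$

Lemma 1 completes the proof. ∎

**PROOF OF PROPOSITION 2.** Put $M=n-2N-D$, so that $M>2N\ge J+1$. Let $\gamma_1=1$, let $\gamma_k=2$ for $k\ge2$, and let $e_i=4/(4i-3)$. Direct calculation gives

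$$e_i(2k-1)<\gamma_k\quad(k<i),\qquad e_i(2k-1)>2\quad(k\ge i).\tag{A.5}$$

We use the following configurations, with $t$ large and $g$ small.

*The pairs.* Take the points $j\pm1/t$, $j=1,\dots,N$. Let $U$ be the span of the pair differences and $V_1$ the span of the pair sums. By Lemma 2, the penalty matrix of this configuration has norm $O(t^{\gamma_k})$, and its form is bounded on the unit sphere of $V_1$. For $k\le N$, its form is at least $ct^{\gamma_k}$ on the unit sphere of $U$.

*The clusters.* For $i=1,\dots,J$, take $t^{-e_i}\{0,1,\dots,i\}$. Together these have $D$ points. By (2.1), the penalty matrix of cluster $i$ is $t^{e_i(2k-1)}$ times a fixed matrix. That matrix is zero for $k>i$. For $k=i$ it has rank one, and we let $u_i$ be a unit vector in its range.

*The last configuration.* Take $t^{-e_{J+1}}\Gamma$, where $\Gamma=\{1-g,1+g,2,\dots,M-1\}$. Let $u_0$ be its normalized pair difference, and let $V_2$ be the orthogonal complement of $u_0$ in its $M$ coordinates. By Lemmas 1 and 2,

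$$\varphi\big(\sqrt g\,A_k(\Gamma)\big)\to I-u_0u_0^T\qquad(g\to0,\ k<M).\tag{A.6}$$

The explicit formula in Lemma 3(b) shows that $ww^T\to u_0u_0^T$ as $g\to0$.

Put $V=V_1\oplus V_2$, and combine the configurations as in Lemma 3. We let first $T\to\infty$, then $t\to\infty$, and then $g\to0$. Only finitely many limits are required, so a diagonal sequence realizes all of them. For $h$ not depending on $T$, Lemma 3(a) allows us to compute on each configuration separately.

Let $k\le J$. Choose $\eta\in(0,1)$ smaller than all the gaps in (A.5) for $i\le J+1$, and put

$$h'_k=t^{-\gamma_k-\eta},\qquad h_k=t^{-\gamma_k+\eta},\qquad h''_k=\sqrt g\,t^{-e_{J+1}(2k-1)}.$$

At $h'_k$, the scaled penalty diverges along $u_k$ and tends to zero on all configurations other than cluster $k$. At $h_k$ the only change is on the pairs, where it diverges on $U$ and tends to zero on $V_1$. Lemma 1 gives

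$$S_{k,h'_k}\to I-u_ku_k^T,\qquad S_{k,h_k}\to I-P_U-u_ku_k^T.$$

This proves (i). Since $h_k''\to0$ as $t\to\infty$, Lemma 1 on $V_1$ and (A.6) give

$$(I-S_{k,h''_k})P_V\to0,\qquad S_{k,h''_k}u_0\to0.$$

By (2.2), alternative (a) holds for $h\le h'_k$, (b) for $h'_k\le h\le h''_k$, and (c) for $h\ge h''_k$.

For $J<k<M$, define $h''_k$ by the same formula. The clusters carry no penalty, and by (A.5) the scaled penalty of the pairs tends to zero. Hence (A.6) gives $S_{k,h''_k}\to I-u_0u_0^T$. For $M\le k<n$, Lemma 3(b) gives the same limit with $h''_k=t/\|A_k(X)\|$. In both cases (2.2) yields (a) for $h\le h''_k$ and (c) for $h\ge h''_k$. Finally, $\mathbf S_n=\{I\}$ satisfies (a). ∎

The next lemma is the familiar bound for a single spike; compare Donoho, Johnstone, Hoch and Stern (1992).

**LEMMA 4.** *For $J\ge2$ put $\beta=(\log J)^{1/4}$, $b=\sqrt{2\log J}-\beta$ and $\alpha=2e^{-\beta^2/2}$. Let $j$ be uniform on $\{1,\dots,J\}$, and let $\xi$ be a standard normal vector in $\mathbb R^J$ with $b$ added to coordinate $j$. Any guess of $j$ based on $\xi$ is correct with probability at most $\alpha$. The Bayes risk for estimating the mean of $\xi$ is at least $b^2(1-\alpha)$.*

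PROOF. Given $j$, the event $\xi_j>b+\beta$ has probability at most $e^{-\beta^2/2}$. Off this event, the likelihood ratio with respect to mean zero is at most $e^{b^2/2+b\beta}=Je^{-\beta^2/2}$. Summing over the decision regions proves the first claim. If $\pi_i$ are the posterior probabilities, the Bayes risk is

$$b^2\Big(1-E\sum_i\pi_i^2\Big)\ge b^2\big(1-E\max_i\pi_i\big)\ge b^2(1-\alpha).\qquad∎$$

**PROOF OF THEOREM 2.** We may assume that $m$ is large. Apply Proposition 1 with $J=\lfloor m/3\rfloor$, and let $U$ be the span of the $u_i$. Take the prior $\mu=bu_j+\theta$, where $j$ is uniform on $\{2,\dots,J+1\}$ and, independently, $\theta\sim N(0,nP_{U^\perp})$. The problems on $U$ and $U^\perp$ separate. By Lemma 4, the Bayes risk is at least

$$b^2(1-\alpha)+(n-J)\frac n{n+1}\ge b^2(1-\alpha)+n-J-1.$$

The prior does not depend on the design. Along the sequence of designs, the prior mean of $r(S_{j,h_j})$ tends to $n-J+1$. For a design far enough along the sequence, the prior mean of $R_\mu$ is thus at most $n-J+2$. The difference is at least $b^2(1-\alpha)-3=(2-o(1))\log m$. ∎

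**PROOF OF THEOREM 3.** Apply Proposition 2 with $N=\lfloor n/5\rfloor$ and $J=\lfloor m^{1/4}\rfloor$. For large $m$ its assumptions hold, and $D\le\sqrt n$. Put $a=\sqrt{N/2}$ and take $b$ from Lemma 4, so that $b<a$. Let $j$ be uniform on $\{1,\dots,J\}$, and set

$$\mu=\sqrt{2n}\,u_0+a\sum_{i=1}^Ju_i-bu_j.$$

By Proposition 2(i), along the sequence of designs,

$$\limsup R_\mu\le n-N-1+(a-b)^2.\tag{A.7}$$

Put $\theta_j=a-b$, and $\theta_k=a$ for all other $k\le n$. In the three cases of Proposition 2(ii), project $SY-\mu$ onto $U\oplus V$, onto $V\oplus\mathbb Ru_k$ and onto $\mathbb Ru_0$, respectively. Uniformly in $k$ and $S\in\mathbf S_k$, we obtain

$$L(S)\ge\min\big\{\|P_V\epsilon\|^2+\|P_U\epsilon\|^2,\ \|P_V\epsilon\|^2+\theta_k^2,\ 2n\big\}-C_n\delta(1+\|\epsilon\|^2).$$

The minimum is at least

$$\|P_V\epsilon\|^2+\theta_k^2-\big(a^2-\|P_U\epsilon\|^2\big)_+-\big(\|P_V\epsilon\|^2+a^2-2n\big)_+.$$

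Apply $(z-c)_+\le z^2/(4c)$ to the centered chi-squared variables. The two positive parts then have expectations at most $1$ and $1/2$.

The variables $a-u_i^TY$, $1\le i\le J$, are sufficient for $j$. Lemma 4 therefore gives $P(\tilde k=j)\le\alpha$ for every rule, so that

$$E\theta_{\tilde k}^2\ge(a-b)^2+(1-\alpha)b(2a-b).$$

Combine these bounds with (A.7) and $\dim V=n-N-D-1$. On a design far enough along the sequence, the prior mean of $EL(\widetilde S)-R_\mu$ is, for every rule, at least

$$\Delta:=(1-\alpha)b(2a-b)-D-2=(1+o(1))\sqrt{(n\log m)/5}.$$

Here $o(1)\to0$ as $m\to\infty$, uniformly in $n\ge m$. Since $R_\mu\le n$, one of the $J$ means satisfies

$$\big(EL(\widetilde S)\big)^{1/2}-R_\mu^{1/2}\ge\sqrt{n+\Delta}-\sqrt n=(1+o(1))\sqrt{(\log m)/20}.$$

This exceeds $\frac15\sqrt{\log m}$ for large $m$. ∎

For Theorem 4 we use the one-dimensional structure discovered by Kneip (1994) together with Gaussian concentration, as do Bellec and Yang (2020). All constants are now absolute. Put

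$$Z_1(S)=\epsilon^T(SY-\mu)-\operatorname{tr}S,\qquad Z_2(S)=L(S)-r(S),$$

$$\tau(S)=\operatorname{tr}S^2-\|(I-S)\mu\|^2,\qquad q(S,T)^2=E\|(S-T)Y\|^2.$$

Mallows' criterion equals $\|\epsilon\|^2+r(S)+Z_2(S)-2Z_1(S)$, and $|\tau|\le r$.

**LEMMA 5.** *Let $\mathbf F$ be an ordered linear smoother and $x\ge2$. Each of the following holds with probability at least $1-e^{-x}$.*

(a) *If $r\le\rho^2$ on $\mathbf F$, then $\sup_{\mathbf F}(|Z_1|+|Z_2|)\le C(\rho\sqrt x+x)$.*

(b) *If $\tau$ varies by at most $1$ on $\mathbf F$, then $|Z_1(S)-Z_1(T)|+\|(S-T)Y\|^2\le Cx$ for all $S,T\in\mathbf F$.*

(c) *For any fixed symmetric $S,T$ between $0$ and $I$, $2Z_1(S)-2Z_1(T)-\frac14\|(S-T)Y\|^2\le Cx$.*

PROOF. For locally Lipschitz $F$ and $p\ge2$, Pisier [(1986), Theorem 2.2] gives

$$\|F(\epsilon)-EF(\epsilon)\|_{L_p}\le C\sqrt p\,\big\|\,\|\nabla F(\epsilon)\|\,\big\|_{L_p}.\tag{A.8}$$

In particular, for symmetric $Q$ with $\|Q\|\le1$, the $L_p$ norm of $\|Q\epsilon\|$ is at most $(\operatorname{tr}Q^2)^{1/2}+C\sqrt p$. We apply these bounds with $p=x$, followed by Markov's inequality.

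Diagonalize $\mathbf F$. Since $(a-b)^2\le a^2-b^2$ for $a\ge b\ge0$, we have $q(S,T)^2\le|\tau(S)-\tau(T)|$ on $\mathbf F$. The increments of $Z_1$ and $Z_2$ are centered Gaussian polynomials of degree two with variance at most $Cq(S,T)^2$. Their fourth moments are thus at most $C|\tau(S)-\tau(T)|^2$. If $\tau$ varies by at most $\lambda$, dyadic chaining gives

$$E\sup_{S,T\in\mathbf F}|Z_i(S)-Z_i(T)|\le C\sum_{j\ge0}2^{j/4}(\lambda2^{-j})^{1/2}\le C\sqrt\lambda.$$

Let $S_+$ and $S_-$ be the largest and smallest elements of $\mathbf F$. In (a), $\lambda\le2\rho^2$ and $E|Z_i(S)|\le C\rho$, so the supremum has mean at most $C\rho$. The gradients $(S-I)\mu+2S\epsilon$ and $2S(SY-\mu)$ have norms at most $2\rho+2\|S_+\epsilon\|$. Now apply (A.8).

In (b), put $Q=S_+-S_-$. Then $\|(S-T)y\|\le\|Qy\|$ for all $y$, and $\|Q\mu\|^2+\operatorname{tr}Q^2\le1$. This controls the second term. The supremum of the first has bounded mean and gradient norm at most $1+2\|Q\epsilon\|$, so (A.8) applies.

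In (c), write $q=q(S,T)$. The variable has mean $-q^2/4$ and gradient norm at most $C(q+\|(S-T)\epsilon\|)$. With the stated probability it is at most $-q^2/4+C(q\sqrt x+x)\le C'x$. ∎

**PROOF OF THEOREM 4.** Write $R=R_\mu$. Let $x\ge2$ and $\rho^2=R+Kx$, where $K$ is a large absolute constant. Apply Lemma 5(a), with $4^jx$ in place of $x$, to each set $\{S\in\mathbf S_k:r(S)\le4^j\rho^2\}$, $j\ge0$. By (2.3), at most $\min(m,4^j\rho^2)$ of these are nonempty for a given $j$. For a general union we use the bound $m$. Outside an event of probability $Cxe^{\ell-x}$, we obtain

$$|Z_1(S)|+|Z_2(S)|\le\eta\,(r(S)+\rho^2)\quad\text{for all }S\in\mathbf S,\qquad \eta=C\sqrt x/\rho.\tag{A.9}$$

Choose $K$ so that $\eta\le1/20$.

(i) Let $S$ be $\widehat S$ or $\widehat S_\mu$. Comparison with $S_\mu$ under (A.9) gives

$$0\le r(S)-R\le2\eta\,(r(S)+R+2\rho^2).$$

Hence $r(S)\le2\rho^2$ and $|L(S)-R|\le13\eta\rho^2\le C(\sqrt{Rx}+x)$. Integrating the tail over $x\ge2\ell$ proves the two expectation bounds. Treating $R\ge\ell$ and $R<\ell$ separately, we find that both $(EL(\widehat S))^{1/2}$ and $\Lambda_\mu^{1/2}$ are within $C\sqrt\ell$ of $\sqrt R$.

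(ii) Let $T=\widehat S_\mu$. At its minimizer, (5.1) has nonnegative derivative toward the point mass at $T$. Rearranging this inequality, as in Bellec (2018), gives

$$\|\mu-\widehat\mu_Q\|^2-L(T)\le\int\Psi(S,T)\,d\pi(S),$$

where $\Psi(S,T)=2Z_1(S)-2Z_1(T)-\frac12\|(S-T)Y\|^2$.

We have $\|(S-T)Y\|^2\ge\frac12L(S)-L(T)$ and, under (A.9), $r(T)\le2\rho^2$. These facts and (A.9) give $\Psi(S,T)\le0$ unless $r(S)\le11\rho^2$.

By (2.3), the set $\{r\le11\rho^2\}$ involves at most $11\rho^2$ orders. It is therefore covered by $C\rho^4$ deterministic ordered families on each of which $\tau$ varies by at most $1$. Fix a representative of each. Apply Lemma 5(b) to all these families and Lemma 5(c) to all pairs of representatives. If $S',T'$ represent $S,T$, then

$$\tfrac12\|(S-T)Y\|^2\ge\tfrac14\|(S'-T')Y\|^2-\|(S-S')Y\|^2-\|(T-T')Y\|^2.$$

It follows that $\sup_S\Psi(S,T)\le Cx$ outside an event of probability $Cx^4R^4e^{-x}$. Integrating this tail proves (ii). ∎
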